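\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode,float,caption}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\begin{document}

\begin{frontmatter}

\title{Waiting times and makespan in parallel open shops\\ with arbitrarily many stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the parallel open shops problem, every job must be processed entirely within one of $m$ identical $k$-stage open shops.
We ask how long this confinement forces a job to wait when both $m$ and $k$ are arbitrary.
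Let $L$ be the average machine load at the busiest stage.
We prove that every instance has a non-preemptive schedule in which each job waits at most $100L$ in total, however long the jobs are, and we find such a schedule in expected polynomial time.
Up to the constant, which cannot be smaller than $1$, this is Graham's guarantee for identical machines.
Consequently, with $O(1/\epsilon)$ times as many shops one can reach a makespan within $1+\epsilon$ of the original optimum, for any number of stages.
We also study the makespan on the given shops, with $k$ part of the input.
Known rounding techniques give a $3$-approximation, and a $2$-approximation if operations may be preempted within their shop.
We prove that every fixed ratio below $2$ is NP-hard to achieve with preemption, which settles that case, and that every fixed ratio below $3/2$ is NP-hard to achieve without preemption.
\end{abstract}

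\begin{keyword}
Scheduling; Parallel open shops; Waiting time; Makespan; Randomized algorithm; Inapproximability
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_introduction}

A congested production or service facility can be relieved in two ways.
One can add machines to every stage of the facility, or one can build further copies of the whole facility.
The second way is less flexible, because a job sent to one copy cannot use an idle machine of another.
We investigate what this loss of flexibility costs when the facility is an open shop \cite{GS76} with many stages.

Formally, an instance consists of jobs $J_1,\ldots,J_n$, all available at time $0$, and identical shops $S_1,\ldots,S_m$.
Write $[x]=\{1,\ldots,x\}$.
For each stage $j\in[k]$, the shop $S_\ell$ has one machine $M_{\ell,j}$, and the job $J_i$ has one operation $O_{i,j}$ of non-negative integer length $p_{i,j}$.
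A schedule selects a single shop $S_\ell$ for $J_i$ and processes each $O_{i,j}$ on $M_{\ell,j}$ without interruption.
The operations of a job may be processed in any order, but two operations that share a job or a machine may not overlap.
Define
\[
P_i=\sum_{j\in[k]}p_{i,j},\qquad P_{\max}=\max_{i\in[n]}P_i,\qquad L=\frac1m\max_{j\in[k]}\sum_{i\in[n]}p_{i,j}.
\]
If $J_i$ completes at time $C_i$, its \emph{waiting time} is $C_i-P_i$.
The \emph{makespan} is $\max_i C_i$.

Makespan minimization is denoted by $P_m(O_k)\mid\mid C_{\max}$ when $m$ and $k$ are constant, and a subscript is dropped when the parameter is part of the input.
In the preemptive problem $P(O)\mid pmtn\mid C_{\max}$, operations may be interrupted and resumed, but every job still stays in one shop.
A $\rho$-approximation algorithm runs in polynomial time and returns a makespan at most $\rho$ times the optimum.

Previous work on this model treats a fixed number of stages.
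Chen et al.\ \cite{CZC13} introduced the case $k=2$ and gave a $2$-approximation algorithm for arbitrary $m$.
For constant $m$, Dong et al.\ \cite{DJH19} gave a fully polynomial-time approximation scheme when $k=2$, and Dong, Jin, Lin, Su, Tong, and Xu \cite{DJL22} gave an efficient polynomial-time approximation scheme for every constant $k$.
The latter paper starts from a schedule in which each shop handles one job at a time.
There a job waits at most $kL$, and the factor $k$ is harmless because it is a constant.

If the $m$ machines of each stage were pooled, no such factor would arise.
Start an operation whenever its job and some machine of its stage are both free.
While a job waits, all $m$ machines at the stage of its last operation are busy, so it waits at most $L$.
This is the argument of Graham \cite{Gra66} for $k=1$ and of Racsm\'any (see \cite{BF82}) for $m=1$.
It leads to our question.
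\begin{quote}
\emph{When every job is confined to one shop, can all waiting times still be bounded by $O(L)$, independently of the number of stages and of the lengths of the jobs?}
\end{quote}

Balancing the machine loads cannot answer this question.
Take $m+1$ jobs and, for each pair of them, one stage at which these two jobs have a unit operation.
Then $L=2/m$.
Some two jobs share a shop, so some machine has load $mL$, and load $mL/2$ even without its longest operation.
Thus heavily loaded machines are unavoidable, and their jobs must be timed to miss each other.

Our main contribution is an affirmative answer.
We find, in expected polynomial time, a non-preemptive schedule with
\[
C_i\le P_i+100L\qquad\text{for every job } J_i
\]
(Theorem~\ref{thm_wait}).
The constant is not optimized, and it cannot be smaller than $1$.
The proof has two main ingredients.
The first is a random order of the operations of a job for which the expected overlap with other jobs is $O(L)$, whatever the operation lengths are.
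The second is a backtracking procedure with random thresholds, which turns this expectation into a bound for all jobs and all machines at once.
As a consequence, multiplying the number of shops by $h$ brings the makespan within a factor $1+100/h$ of the lower bound $\max\{L,P_{\max}\}$ of the original instance.
The rate $1/h$ is optimal with respect to this lower bound.

Our second contribution concerns the makespan on the given $m$ shops when $k$ is part of the input.
A rounding theorem of Karp et al.\ \cite{KLR87} yields a $3$-approximation algorithm without preemption and a $2$-approximation algorithm with preemption (Theorem~\ref{thm_approx}).
We prove that, for every $\epsilon>0$, the ratios $3/2-\epsilon$ and $2-\epsilon$, respectively, are NP-hard to achieve, even for a constant number of shops depending on $\epsilon$ (Theorem~\ref{thm_hard}).
The approximation threshold of the preemptive problem is therefore exactly $2$ unless $\mathrm{P}=\mathrm{NP}$, although a single preemptive open shop can be scheduled optimally in polynomial time.
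Without preemption, the best previous lower bound that we know of is $4/3$, inherited from a single shop \cite{MHC27}.

Section~\ref{sec_relatedwork} discusses related work, and Section~\ref{sec_preliminary} collects basic facts.
The algorithms are described and analyzed in Section~\ref{sec_algorithm}.
Section~\ref{sec_hardness} proves the inapproximability results, and Section~\ref{sec_conclusion} closes with open questions.

\section{Related Work}\label{sec_relatedwork}

For $m=1$ the model is the classic open shop.
Gonzalez and Sahni \cite{GS76} solved the preemptive problem in polynomial time.
Without preemption, Sevastianov and Woeginger \cite{SW98} gave an approximation scheme for constant $k$.
For arbitrary $k$, dense schedules are within a factor $2$ of the optimum \cite{BF82,SSW94}, and Tong et al.\ \cite{TXD26} recently showed that their exact ratio is $2-1/k$.
Ma et al.\ \cite{MHC27} raised the inapproximability bound from $5/4$ \cite{WHH97} to $4/3$.

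Pooling the machines of each stage gives the \emph{multiprocessor open shop}.
Schuurman and Woeginger \cite{SW99} used dense schedules to obtain a $2$-approximation algorithm for it with any number of stages.
Their schedules choose a machine separately for each operation, so they do not keep a job in one shop.

If only machine loads matter, assigning jobs to shops is $k$-dimensional \emph{vector scheduling}.
That problem has an $O(\log k/\log\log k)$-approximation algorithm \cite{HS19} and no constant-factor one unless $\mathrm{NP}=\mathrm{ZPP}$ \cite{CK04}.
In an open shop, however, the sum of the coordinates of a job is at most the makespan.
This is why the rounding theorem of Karp et al.\ \cite{KLR87}, which builds on the method of Beck and Fiala \cite{BF81}, gives a constant ratio.
Its additive error is $P_{\max}$, so it does not bound waiting times in terms of $L$.

Our backtracking procedure belongs to the family of algorithms that grew out of the constructive local lemma of Moser and Tardos \cite{MT10}.
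The idea of repairing a violated sum constraint by undoing only a random part of its contributors comes from the partial resampling of Harris and Srinivasan \cite{HS19}.
Our termination proof follows the convergence criterion of Achlioptas et al.\ \cite{AIS19}, and we give it in full.
The hardness proof starts from the two-prover game for $3$-coloring, whose symmetry was used by Feige et al.\ \cite{FHK02} for the domatic number.

\section{Preliminary}\label{sec_preliminary}

Operations of length zero can be performed at time $0$, so we ignore them and assume $P_i>0$ for all $i$.
We also assume $m\le n$, since otherwise each job can have its own shop.
For an operation $O$ and a set $Q$ of operations, $p(O)$ and $p(Q)$ denote the length and the total length.
The \emph{load} of a machine is the total length of the operations assigned to it.
All time intervals are closed on the left and open on the right.

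Let $C^*_{\max}$ be the optimal non-preemptive makespan.
Some machine at the busiest stage has load at least $L$, and no job is processed in parallel with itself.
Hence
\begin{equation}\label{eq_lb}
C^*_{\max}\ge\max\{L,P_{\max}\},
\end{equation}
and the same bound holds with preemption.
We use two classic facts about a single shop.

\begin{lemma}\label{lemma_single}
Suppose that in one open shop every machine has load at most $a$ and every job has total length at most $b$.
Then the following can be found in polynomial time:
\begin{enumerate}
\item[(i)] a non-preemptive schedule with makespan at most $a+b$ \cite{BF82,SSW94};
\item[(ii)] a preemptive schedule with makespan at most $\max\{a,b\}$ \cite{GS76}.
\end{enumerate}
\end{lemma}

Part (i) holds for every \emph{dense} schedule, that is, one that starts an operation whenever its job and its machine are both free.
Indeed, at every moment before the last operation ends, its job or its machine is busy.

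\section{Algorithm description and analysis}\label{sec_algorithm}

Our main algorithm, {\sc Shuffle-Place-Dense}, has three procedures.
{\sc Shuffle} draws a random order for the operations of one job.
{\sc Place} chooses a shop and an order for every job.
If all jobs then ran without waiting, some operations would overlap, but {\sc Place} ensures that all overlaps disappear after removing $O(L)$ work from each job and each machine.
Finally, the removed work is scheduled densely in a short initial phase.
Sections~\ref{subsec_shuffle}--\ref{subsec_main} treat these steps.
Section~\ref{subsec_round} gives the deterministic approximation algorithms.

\subsection{Description and Analysis for {\sc Shuffle}}\label{subsec_shuffle}

Suppose that the operations of a job run back to back from time $0$.
At each stage, the other jobs may concentrate their work around the moment when this job is most likely to be there.
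We therefore want the \emph{sum}, over the operations, of the largest probability of being in process at a given moment to be bounded.
A uniformly random order fails.
If each operation is longer than all shorter ones together, the $r$-th longest covers a suitable moment whenever it precedes all longer ones.
This has probability $1/r$, and the sum grows like $\log k$.

{\sc Shuffle} instead splits the operations recursively by the longest-processing-time rule \cite{Gra69} and flips one coin for each split.

\begin{algorithm}[H]
\caption*{\sc Shuffle}
\begin{algorithmic}[1]
\Require a non-empty set $Q$ of operations of one job;
\Ensure a random order of $Q$.
\If{$|Q|=1$} \Return the only order of $Q$; \EndIf
\State $A\gets\emptyset$, $B\gets\emptyset$;
\For{$O\in Q$ in non-increasing order of length, ties broken by stage index}
  \State Add $O$ to $A$ if $p(A)\le p(B)$, and to $B$ otherwise;
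\EndFor
\State Run {\sc Shuffle}$(A)$ and {\sc Shuffle}$(B)$ independently;
\State \Return the two orders concatenated, with a fair coin deciding which comes first.
\end{algorithmic}
\end{algorithm}

Both parts of a split are non-empty, and the splits do not depend on the coins.
They form a full binary tree whose leaves are the operations of $Q$.
If $O$ has depth $d$ in this tree, its \emph{weight} is $w_Q(O)=2^{-d}$.
This is the probability that $O$ comes first, and also the probability that it comes last.
In particular, the weights sum to $1$.
Let $I(O)$ be the interval occupied by $O$ when the operations run back to back from time $0$ in the returned order.

\begin{lemma}\label{lemma_shuffle}
For every $O\in Q$ and every real $t$, we have $\Pr[t\in I(O)]\le 2w_Q(O)$.
\end{lemma}

\begin{proof}
We use induction on $|Q|$, the case $|Q|=1$ being trivial.
Let $X\in\{A,B\}$ be the part containing $O$, and put $a=p(X)$ and $b=p(Q\setminus X)$.
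Note that $w_X(O)=2w_Q(O)$.
The last operation added to $X$ is a shortest one in $X$, and just before it was added, $X$ was no heavier than the other part.
Therefore
\begin{equation}\label{eq_lpt}
a-b\le p(O')\qquad\text{for all } O'\in X.
\end{equation}

The part $X$ occupies $[0,a)$ or $[b,a+b)$, each with probability $1/2$ and independently of its internal order.
If $t$ lies in at most one of these intervals, the induction hypothesis gives
$\Pr[t\in I(O)]\le\frac12\cdot 2w_X(O)=2w_Q(O)$.

Otherwise $t\in[b,a)$.
By Eq.~(\ref{eq_lpt}), the whole interval $[b,a)$ is covered by the last operation of $X$ when $X$ comes first, and by the first operation of $X$ when $X$ comes second.
Hence $\Pr[t\in I(O)]=\frac12w_X(O)+\frac12w_X(O)=2w_Q(O)$.
\end{proof}

\begin{lemma}\label{lemma_overlap}
Let $O\in Q$ have length $p$, and let $I'$ be a fixed interval of length $p'>0$. Then
\[
\min\{p,p'\}\cdot\Pr[I(O)\cap I'\ne\emptyset]\le 6\,w_Q(O)\,p'.
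\]
\end{lemma}

\begin{proof}
Let $I'=[x,x+p')$.
An interval of length $p$ that meets $I'$ contains one of the points $x+zp$ with $z\in\{0,1,\ldots,\lceil p'/p\rceil\}$.
By Lemma~\ref{lemma_shuffle}, the probability is at most $2w_Q(O)(1+\lceil p'/p\rceil)$.
If $p'\le p$, the left-hand side is thus at most $4w_Q(O)p'$.
If $p'>p$, it is at most $2w_Q(O)(2p+p')\le 6w_Q(O)p'$.
\end{proof}

From now on, $w_{i,j}$ denotes the weight of $O_{i,j}$ in the set of all operations of $J_i$, with $w_{i,j}=0$ if $p_{i,j}=0$.
Thus $\sum_j w_{i,j}=1$ for every $i$.

\subsection{Description and Analysis for {\sc Place}}\label{subsec_place}

\subsubsection{Placements, Collisions, and States}

A \emph{placement} of $J_i$ consists of a shop and an order of its operations.
Running the operations back to back from time $0$ gives each $O_{i,j}$ a tentative interval $I_{i,j}\subseteq[0,P_i)$.

Suppose that some of the jobs are placed.
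Operations $O_{i,j}$ and $O_{h,j}$ of two different placed jobs \emph{collide} if the jobs are in the same shop and $I_{i,j}\cap I_{h,j}\neq\emptyset$.
The shorter operation is the \emph{loser} of this collision, with ties broken by job index.
An operation is \emph{displaced} if it is the loser of at least one collision.

Let $\cV$ be the set of all $n$ jobs and all $mk$ machines, in some fixed order.
For $R\in\cV$, let $D(R)$ be the total length of the displaced operations of $R$, that is, those belonging to the job $R$ or assigned to the machine $R$.
Put
\[
\theta=\lfloor 50L\rfloor,\qquad N=\theta+1>50L.
\]
Our goal is to place all jobs so that $D(R)\le\theta$ for every $R\in\cV$.

To this end, each $R$ receives a random \emph{threshold} $u(R)\in\{0,1,\ldots,\theta\}$, and we insist on $D(R)\le u(R)$.
The advantage is that a small increase of $D(R)$ is unlikely to cross a random threshold.
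A \emph{value} of a machine is a threshold.
A \emph{value} of a job is a threshold together with a placement.
In a \emph{random value}, the threshold and the shop are uniform, the order is drawn by {\sc Shuffle}, and these choices are independent.
We only consider values of positive probability.

A \emph{state} $(\cA,\sigma)$ consists of a set $\cA\subseteq\cV$ of \emph{active} elements and an assignment $\sigma$ of values to them.
The placed jobs are exactly the active jobs.
An inactive machine can hold operations; it merely has no threshold.
The state is \emph{valid} if $D(R)\le u(R)$ for all $R\in\cA$.
Removing a job creates no collision, so a valid state remains valid when any elements are deactivated.

\subsubsection{Algorithm {\sc Place}}

{\sc Place} activates one element $v$ at a time with a random value.
If the state becomes invalid, it deactivates $v$ together with a set $\cB$ of one or two other elements, chosen as follows.

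Let $R$ be the first active element with $D(R)>u(R)$.
If $v$ is a machine, then $R=v$, and we let $\cO$ be the set of all displaced operations of $R$.
If $v$ is a job, we let $\cO$ be the set of operations of $R$ that became displaced when $v$ was activated.
In both cases
\[
D(R)-p(\cO)\le u(R)<D(R).
\]
Indeed, the left-hand side is $0$ if $R=v$, and otherwise it is the value of $D(R)$ in the preceding valid state.
Cut the interval $[D(R)-p(\cO),D(R))$ into consecutive \emph{segments}, one of length $p(O)$ for each $O\in\cO$, following a fixed order of the operations.
The operation whose segment contains $u(R)$ is \emph{blamed}.
If $v$ is a job $J_i$, the blamed operation is the loser of a collision between some $O_{i,j}$ and some $O_{h,j}$.
We take the smallest such $h$ and call $J_h$ the \emph{partner}.
Now define $\cB$ by three rules.
\begin{enumerate}
\item[(R1)] If $v$ is a machine, $\cB$ consists of the job of the blamed operation.
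\item[(R2)] If $v$ and $R$ are both jobs, $\cB$ consists of the partner.
\item[(R3)] If $v$ is a job and $R$ is a machine, $\cB$ consists of the partner and $R$.
\end{enumerate}

\begin{algorithm}[H]
\caption*{\sc Place}
\begin{algorithmic}[1]
\Require an instance with $m$ shops and $k$ stages;
\Ensure placements of all jobs such that $D(R)\le\theta$ for all $R\in\cV$.
\State $\cA\gets\emptyset$;
\While{$\cA\ne\cV$}
  \State Let $v$ be the first element of $\cV\setminus\cA$;
  \State Give $v$ a fresh random value and add it to $\cA$;
  \If{the state is not valid}
    \State Determine $\cB$ by (R1)--(R3);
    \State Remove $\cB\cup\{v\}$ from $\cA$ and discard their values;
  \EndIf
\EndWhile
\State \Return the placements.
\end{algorithmic}
\end{algorithm}

Every iteration ends in a valid state, so the output is as claimed if the algorithm stops.
To prove that it stops, we define
\begin{align*}
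q(M_{\ell,j},\{J_h\})&=\frac{p_{h,j}}{mN},\\
q(J_i,\{J_h\})&=\sum_{j\in[k]}\frac{6w_{i,j}\,p_{h,j}}{mN}\qquad(h\ne i),\\
q(J_i,\{J_h,M_{\ell,j}\})&=\frac{6w_{i,j}\,p_{h,j}}{m^2N}\qquad(h\ne i),
\end{align*}
and $q(v,\cB)=0$ for all other pairs.

\begin{lemma}\label{lemma_charge}
Let $\cA\ne\cV$, let $v$ be the first element of $\cV\setminus\cA$, and let $\emptyset\ne\cB\subseteq\cA$.
Fix arbitrary values on $\cA\setminus\cB$, and draw independent random values on $\cB\cup\{v\}$.
Consider the event that the state on $\cA$ is valid and that the iteration from this state, with the drawn value of $v$, deactivates exactly $\cB\cup\{v\}$.
Its probability is at most $q(v,\cB)$.
\end{lemma}

\begin{proof}
For a given candidate $R$, the set $\cO$ and its segments depend on the placements only, and not on any threshold.
The segment of $O$ contains $p(O)$ integers.
Hence, for $R\in\cB\cup\{v\}$ and any operation $O$,
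\begin{equation}\label{eq_blame}
\Pr[\,R\text{ is selected and }O\text{ is blamed}\mid\text{all placements}\,]\le p(O)/N.
\end{equation}
The event is impossible unless $(v,\cB)$ has one of the following three forms.

Suppose that $v=M_{\ell,j}$ and $\cB=\{J_h\}$.
The job $J_h$ must be in $S_\ell$, which has probability $1/m$, and $O_{h,j}$ must be blamed with $R=v$.
By Eq.~(\ref{eq_blame}), the probability is at most $p_{h,j}/(mN)$.

Suppose that $v=J_i$ and $\cB=\{J_h\}$.
For some stage $j$, the operations $O_{i,j}$ and $O_{h,j}$ must collide, their loser must be blamed, and $R$ must be the job of the loser.
This job is $J_i$ or $J_h$, so Eq.~(\ref{eq_blame}) applies.
The two jobs share a shop with probability $1/m$, independently of their orders.
For a fixed $j$, the probability is therefore at most
\[
\frac1m\cdot\Pr[I_{i,j}\cap I_{h,j}\ne\emptyset]\cdot\frac{\min\{p_{i,j},p_{h,j}\}}{N}\le\frac{6w_{i,j}\,p_{h,j}}{mN},
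\]
where we condition on the order of $J_h$ and apply Lemma~\ref{lemma_overlap}.
Summing over $j$ gives the claim.

Finally, suppose that $v=J_i$ and $\cB=\{J_h,M_{\ell,j}\}$.
Both jobs must be in $S_\ell$, which has probability $1/m^2$.
Moreover, $I_{i,j}$ must meet $I_{h,j}$, and the loser must be blamed with $R=M_{\ell,j}$.
The same calculation gives $6w_{i,j}p_{h,j}/(m^2N)$.
\end{proof}

During a run, the values of the active elements are not independent.
The next proof handles this by bounding their joint distribution by a multiple of the independent one.

\begin{lemma}\label{lemma_place}
The expected number of iterations of {\sc Place} is $O(n+mk)$.
\end{lemma}

\begin{proof}
Let $\psi(v)=2$ for a job and $\psi(v)=21/20$ for a machine, and write $\psi(X)=\prod_{v\in X}\psi(v)$ for $X\subseteq\cV$.
We first check that every $v\in\cV$ satisfies
\begin{equation}\label{eq_contract}
\frac1{\psi(v)}+\sum_{\cB}q(v,\cB)\,\psi(\cB)\le 0.993.
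\end{equation}
Recall that $\sum_h p_{h,j}\le mL$, $\sum_jw_{i,j}=1$, and $L/N<1/50$.
For a machine, the left-hand side is at most $\frac{20}{21}+\frac{1}{50}\cdot 2<0.993$.
For a job, the numbers $q(v,\cB)$ of type (R2) sum to at most $6L/N$, and so do those of type (R3).
The left-hand side is then at most
\[
\frac12+\frac6{50}\cdot2+\frac6{50}\cdot2\cdot\frac{21}{20}=0.992.
\]

For an assignment $\sigma$ of values to some elements, let $\mu(\sigma)$ be the probability that independent random values on these elements equal $\sigma$.
Let $\pi_t(\cA,\sigma)$ be the probability that {\sc Place} performs at least $t$ iterations and is in the state $(\cA,\sigma)$ after $t$ iterations.
Define
\[
f_t(\cA)=\max_\sigma\frac{\pi_t(\cA,\sigma)}{\mu(\sigma)},\qquad
\Phi_t=\sum_{\cA\subseteq\cV}f_t(\cA)\,\psi(\cV\setminus\cA).
\]
Then $\Phi_0=\psi(\cV)\le2^{n+mk}$.

Fix $\cA\ne\cV$, and let $v$ be the first element outside $\cA$.
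The probability that iteration $t+1$ starts with active set $\cA$ and ends in a given state $(\cA\cup\{v\},\tau)$ is at most $f_t(\cA)\mu(\tau)$.

Next consider the probability that it starts with active set $\cA$ and ends in a given state $(\cA\setminus\cB,\tau)$, where $\emptyset\ne\cB\subseteq\cA$.
Let $(\beta,x)$ range over the values of $\cB$ and of $v$ that, together with $\tau$, produce the event of Lemma~\ref{lemma_charge}.
This probability equals
\[
\sum_{(\beta,x)}\pi_t(\cA,\tau\cup\beta)\,\mu(x)
\le f_t(\cA)\,\mu(\tau)\sum_{(\beta,x)}\mu(\beta)\mu(x)
\le f_t(\cA)\,\mu(\tau)\,q(v,\cB).
\]

Thus $\cA$ contributes at most $f_t(\cA)$ to $f_{t+1}(\cA\cup\{v\})$ and at most $f_t(\cA)q(v,\cB)$ to $f_{t+1}(\cA\setminus\cB)$.
Its total contribution to $\Phi_{t+1}$ is at most $f_t(\cA)\psi(\cV\setminus\cA)$ times the left-hand side of Eq.~(\ref{eq_contract}).
No iteration starts from $\cA=\cV$.
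Hence $\Phi_{t+1}\le0.993\,\Phi_t$.

Since $\psi\ge1$, the probability of at least $t$ iterations is at most
\[
\sum_{\cA}f_t(\cA)\le\Phi_t\le2^{n+mk}\cdot0.993^t.
\]
Summing $\min\{1,2^{n+mk}\cdot0.993^t\}$ over $t\ge1$ proves the lemma.
\end{proof}

\subsection{Description and Analysis for Our Main Algorithm}\label{subsec_main}

\begin{algorithm}[H]
\caption*{\sc Shuffle-Place-Dense}
\begin{algorithmic}[1]
\Require an instance with $m$ shops and $k$ stages;
\Ensure a non-preemptive schedule with $C_i\le P_i+2\theta$ for all $i$.
\State Run {\sc Place}, and assign each job to the shop of its placement;
\State In each shop, schedule the displaced operations densely from time $0$;
\State Process every other operation $O_{i,j}$ in the interval $I_{i,j}$ shifted to the right by $2\theta$;
\State \Return the resulting schedule.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_wait}
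For any number of identical shops and any number of stages, {\sc Shuffle-Place-Dense} runs in expected polynomial time and returns a feasible non-preemptive schedule with
\[
C_i\le P_i+2\lfloor50L\rfloor\le P_i+100L\qquad\text{for all } i\in[n].
\]
\end{theorem}

\begin{proof}
An iteration of {\sc Place} takes expected polynomial time, the threshold being drawn by rejection sampling.
The running time therefore follows from Lemma~\ref{lemma_place}.

The displaced operations have total length at most $\theta$ in every job and on every machine.
By Lemma~\ref{lemma_single}(i), they finish by time $2\theta$, and no other operation starts earlier than $2\theta$.
Two remaining operations of one job have disjoint tentative intervals.
So do two remaining operations on one machine, since otherwise they would collide and one of them would be displaced.
The schedule is thus feasible.
As $I_{i,j}\subseteq[0,P_i)$, the job $J_i$ completes by time $P_i+2\theta$.
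\end{proof}

The constant $100$ cannot be replaced by a number below $1$.
With one stage and $mr$ unit jobs, we have $L=r$, and some job waits at least $r-1$.
The theorem also shows that, for integer lengths, no job needs to wait at all once $m>50\max_j\sum_ip_{i,j}$.

Using $hm$ shops divides $L$ by $h$.
Together with Eq.~(\ref{eq_lb}), this gives the following.

\begin{corollary}\label{cor_augment}
Let $L$ and $C^*_{\max}$ refer to an instance with $m$ shops, and let $h$ be a positive integer.
In expected polynomial time, its jobs can be scheduled non-preemptively on $hm$ shops with makespan at most
\[
P_{\max}+\frac{100L}{h}\le\Big(1+\frac{100}h\Big)\max\{L,P_{\max}\}\le\Big(1+\frac{100}h\Big)C^*_{\max}.
\]
\end{corollary}

The term $L/h$ has the right order, no matter how long the jobs are.

\begin{lemma}\label{lemma_tight}
Let $r\ge1$, $s\ge2$, and $m\ge s/r$ be integers.
There is an instance with $m$ shops, $L=r$, and $P_{\max}=s$ whose jobs need non-preemptive makespan at least $s-1+r/(2h)$ on $hm$ shops, for every positive integer $h$.
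\end{lemma}

\begin{proof}
Take $mr$ jobs.
Each has a unit operation at a common stage and an operation of length $s-1$ at a stage of its own.
Consider a schedule on $hm$ shops with makespan $C$.
The operation of a job at the common stage precedes or follows its other operation, so it lies in $[0,C-s+1)$ or in $[s-1,C)$.
Some shop has at least $r/h$ jobs, and hence $2(C-s+1)\ge r/h$.
\end{proof}

For $r=s\to\infty$, the ratio of this bound to $\max\{L,P_{\max}\}$ tends to $1+1/(2h)$.
Thus multiplying the number of shops by $\Theta(1/\epsilon)$ is sufficient, and in the worst case necessary, to reach the makespan $(1+\epsilon)\max\{L,P_{\max}\}$.

\subsection{Description and Analysis for {\sc Round}}\label{subsec_round}

When $L$ is not small compared with $P_{\max}$, balancing the loads gives a better makespan.
Lemma~\ref{lemma_round} below is a special case of the rounding theorem of Karp et al.\ \cite{KLR87}, and we include its short proof for completeness.
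For $\cE\subseteq[n]\times[m]$ and $\cC\subseteq[m]\times[k]$, let LP$(\cE,\cC)$ be the system
\[
\sum_{\ell:(i,\ell)\in\cE}y_{i,\ell}=1\quad(i\in[n]),\qquad
\sum_{i:(i,\ell)\in\cE}p_{i,j}\,y_{i,\ell}\le L\quad((\ell,j)\in\cC),\qquad y\ge0.
\]

\begin{algorithm}[H]
\caption*{\sc Round}
\begin{algorithmic}[1]
\Require an instance with $m$ shops and $k$ stages;
\Ensure an assignment of jobs to shops with all loads at most $L+P_{\max}$.
\State $\cE\gets[n]\times[m]$, $\cC\gets[m]\times[k]$;
\While{$\cC\ne\emptyset$}
  \State Compute a basic feasible solution $y$ of LP$(\cE,\cC)$;
  \State Delete from $\cE$ all pairs with $y_{i,\ell}=0$;
  \State Delete from $\cC$ a pair $(\ell,j)$ with $\sum_{i:(i,\ell)\in\cE}p_{i,j}\le L+P_{\max}$;
\EndWhile
\State Assign each $J_i$ to any $S_\ell$ with $(i,\ell)\in\cE$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma_round}
{\sc Round} runs in polynomial time, and every load in its assignment is at most $L+P_{\max}$.
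\end{lemma}

\begin{proof}
The first system has the solution $y_{i,\ell}=1/m$, and each computed solution is feasible for the next system.
We show that the pair in Line 5 exists.
A basic feasible solution has at most $n+|\cC|$ positive entries, so $|\cE|\le n+|\cC|$ after Line 4.
Hence
\[
\sum_{(\ell,j)\in\cC}\ \sum_{i:(i,\ell)\in\cE}p_{i,j}(1-y_{i,\ell})
\le P_{\max}\sum_{(i,\ell)\in\cE}(1-y_{i,\ell})
=P_{\max}(|\cE|-n)\le P_{\max}|\cC|.
\]
For some $(\ell,j)\in\cC$, the inner sum is at most $P_{\max}$.
Adding the constraint of this pair gives the inequality in Line 5.
The loop thus ends after $mk$ iterations.
As $\cE$ only shrinks, the inequality in Line 5 bounds the final load of $M_{\ell,j}$.
\end{proof}

\begin{theorem}\label{thm_approx}
A non-preemptive schedule with makespan at most $L+2P_{\max}$, and a preemptive schedule with makespan at most $L+P_{\max}$, can be found in deterministic polynomial time.
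Hence $P(O)\mid\mid C_{\max}$ has a $3$-approximation algorithm, and $P(O)\mid pmtn\mid C_{\max}$ has a $2$-approximation algorithm.
\end{theorem}

\begin{proof}
Run {\sc Round} and apply Lemma~\ref{lemma_single} to each shop with $a=L+P_{\max}$ and $b=P_{\max}$.
The ratios follow from Eq.~(\ref{eq_lb}).
\end{proof}

Use Theorem~\ref{thm_wait} when $L\le P_{\max}$ and Theorem~\ref{thm_approx} otherwise.
We obtain, for all $m$ and $k$,
\begin{equation}\label{eq_summary}
\max\{L,P_{\max}\}\le C^*_{\max}\le\max\{L,P_{\max}\}+100\min\{L,P_{\max}\}.
\end{equation}

\section{Inapproximability}\label{sec_hardness}

One reduction, with a parameter $\alpha\in\{3/2,2\}$, proves both lower bounds.
Each shop will encode a labeling of a two-prover game.
A machine with a unit operation will have load noticeably below $\alpha$ only if the labeling of its shop passes a consistency test.

\subsection{The Coloring Game}

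Let $G=(V,E)$ be a graph, and let $t$ be a positive integer.
For $e=(e_1,\ldots,e_t)\in E^t$ and $x=(x_1,\ldots,x_t)\in V^t$, write $x\sim e$ if $x_s$ is an endpoint of $e_s$ for all $s\in[t]$.
Each $e$ has exactly $2^t$ such tuples $x$.

A \emph{label} of $x$ is an element of $[3]^t$.
A \emph{label} $a$ of $e$ specifies, separately for each $s\in[t]$, two distinct colors from $[3]$ for the endpoints of $e_s$.
Thus $e$ has $6^t$ labels.
For $x\sim e$, let $a|_x\in[3]^t$ list the colors that $a$ gives to $x_1,\ldots,x_t$.
A \emph{labeling} chooses a label $a_e$ for each $e\in E^t$ and a label $c_x$ for each $x\in V^t$.
Its \emph{agreement} is the probability that $a_e|_x=c_x$, for a uniform $e$ and a uniform $x\sim e$.

\begin{lemma}\label{lemma_game}
For every $\eta>0$ there is a constant $t$ for which it is NP-hard to distinguish between the following cases: $G$ is $3$-colorable; every labeling has agreement less than $\eta$.
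\end{lemma}

\begin{proof}
This is a standard consequence of two theorems.
By Petrank \cite{Pet94}, there is a constant $\gamma>0$ for which it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.
In the latter case, every labeling for $t=1$ has agreement at most $1-\gamma/2$.
By Raz \cite{Raz98}, if a two-prover one-round game has value at most $1-\gamma/2$, then its $t$-fold parallel repetition has value at most $\kappa^t$.
Here $\kappa<1$ depends only on $\gamma$ and on the numbers of answers, which are $6$ and $3$.
Labelings are exactly the strategies of the repeated game, so it suffices to choose $t$ with $\kappa^t<\eta$.
\end{proof}

\subsection{Description and Analysis for the Reduction}

Fix $\delta\in(0,1/4]$ such that $1/\delta$ is an integer, and take $t$ from Lemma~\ref{lemma_game} for $\eta=\delta^2/2$.
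Put
\[
m=6^t,\qquad H=2m|E|^t/\delta.
\]
The instance $\mathcal{J}_\alpha(G)$ has $m$ shops and three kinds of stages: a stage $Q_e$ for each $e\in E^t$; a stage $T_{e,a}$ for each $e\in E^t$ and each label $a$ of $e$; and a stage $Z_{x,h}$ for each $x\in V^t$ and $h\in[H]$.
There are two kinds of jobs.
\begin{itemize}
\item For each $e\in E^t$ and each label $a$ of $e$, there is one \emph{edge job} $X_{e,a}$.
It has an operation of length $1$ at $T_{e,a}$ and an operation of length $\delta$ at $Q_e$.
\item For each $x\in V^t$, $h\in[H]$, and $c\in[3]^t$, there are $2^t$ copies of a \emph{vertex job} $Y_{x,h,c}$.
It has a \emph{long} operation of length $\alpha/2$ at $Z_{x,h}$.
It also has a \emph{short} operation of length $(\alpha-1)/(2^tH)$ at every stage $T_{e,a}$ with $x\sim e$ and $a|_x\ne c$.
\end{itemize}
All other operations have length zero.

Exactly $m$ jobs use each stage $Q_e$, and exactly $m$ jobs use each stage $Z_{x,h}$.
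There are $m|E|^t$ stages $T_{e,a}$, so the short operations of a vertex job have total length at most $m|E|^t/H\le\delta$.
Hence $P_{\max}\le1+\delta$.
The instance has polynomial size, and multiplying all lengths by $2^{t+2}H$ makes them integers.

\begin{lemma}\label{lemma_yes}
If $G$ is $3$-colorable, then $\mathcal{J}_2(G)$ has a preemptive schedule, and $\mathcal{J}_{3/2}(G)$ has a non-preemptive schedule, with makespan at most $1+\delta$.
\end{lemma}

\begin{proof}
Let $\chi$ be a proper $3$-coloring.
Index the shops by the $6^t$ tuples $g=(g_1,\ldots,g_t)$ of permutations of $[3]$.
Using the coloring $g_s\circ\chi$ in coordinate $s$ gives a labeling $(a^g_e,c^g_x)$ with agreement $1$.
As $g$ varies, $a^g_e$ equals each label of $e$ exactly once, and $c^g_x$ equals each label of $x$ exactly $2^t$ times.
We can therefore distribute all jobs as follows: shop $g$ receives $X_{e,a^g_e}$ for every $e$, and one copy of $Y_{x,h,c^g_x}$ for every pair $(x,h)$.

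Consider shop $g$.
Each machine at a stage $Q_e$ or $Z_{x,h}$ has a single operation.
If $a=a^g_e$, the machine at $T_{e,a}$ has only the operation of $X_{e,a}$, because $a|_x=c^g_x$ for all $x\sim e$.
If $a\ne a^g_e$, it has only short operations, at most $2^t$ for each $h\in[H]$, so its load is at most $\alpha-1$.
For $\alpha=2$, all loads are thus at most $1$, and Lemma~\ref{lemma_single}(ii) gives the claim.

Now let $\alpha=3/2$.
An edge job shares no machine with another job, so it can complete at time $1+\delta$.
Call a vertex job \emph{early} if $h\le H/2$, and \emph{late} otherwise.
The short operations of either class put load at most $1/4$ on each machine and have total length at most $\delta$ in each job.
By Lemma~\ref{lemma_single}(i), those of the early jobs fit into $[0,1/4+\delta)$, and those of the late jobs fit into the disjoint interval $[3/4,1+\delta)$.
Process the long operation of each early job in $[1/4+\delta,1+\delta)$, and that of each late job in $[0,3/4)$.
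Every long operation is alone on its machine, so the schedule is feasible.
\end{proof}

\begin{lemma}\label{lemma_no}
If the jobs of $\mathcal{J}_\alpha(G)$ can be assigned to the shops with all loads at most $\alpha-\delta$, then some labeling has agreement at least $\delta^2/2$.
\end{lemma}

\begin{proof}
Two long operations on one machine would give load $\alpha$.
Since $m$ jobs use $Z_{x,h}$, every shop contains exactly one of them.

A shop contains at most $2/\delta$ of the $m$ jobs that use $Q_e$, so these jobs occupy at least $\delta m/2$ shops.
By averaging, there are a shop $S$ and a set $F\subseteq E^t$ with $|F|\ge\frac{\delta}{2}|E|^t$ such that $S$ contains an edge job $X_{e,a_e}$ for each $e\in F$.
For $e\notin F$, choose the label $a_e$ arbitrarily.
Let $Y_{x,h,c(x,h)}$ be the job of $S$ that uses $Z_{x,h}$.

Fix $e\in F$.
Among the $2^tH$ pairs $(x,h)$ with $x\sim e$, let $\phi_e$ be the fraction that satisfy $a_e|_x=c(x,h)$.
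Each of the other pairs puts one short operation on the machine of $S$ at stage $T_{e,a_e}$.
The load of this machine is therefore
\[
1+(\alpha-1)(1-\phi_e)=\alpha-(\alpha-1)\phi_e.
\]
It is at most $\alpha-\delta$, and $\alpha-1\le1$, so $\phi_e\ge\delta$.

Each $h\in[H]$ defines a labeling, with labels $a_e$ and $c(x,h)$.
The average agreement of these $H$ labelings is at least $|E|^{-t}\sum_{e\in F}\phi_e\ge\delta^2/2$.
\end{proof}

\begin{theorem}\label{thm_hard}
For every $\epsilon>0$ there is a constant $m$ such that, with the number of stages part of the input, it is NP-hard to approximate $P_m(O)\mid pmtn\mid C_{\max}$ within $2-\epsilon$, and NP-hard to approximate $P_m(O)\mid\mid C_{\max}$ within $3/2-\epsilon$.
\end{theorem}

\begin{proof}
Use $\alpha=2$ for the preemptive problem and $\alpha=3/2$ for the non-preemptive one.
Choose $\delta$ so small that $(\alpha-\delta)/(1+\delta)>\alpha-\epsilon$ for both values.
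This fixes $t$ and $m=6^t$.
In the first case of Lemma~\ref{lemma_game}, the optimum is at most $1+\delta$ by Lemma~\ref{lemma_yes}.
In the second case, every assignment has a load greater than $\alpha-\delta$ by Lemma~\ref{lemma_no}, so the optimum exceeds $\alpha-\delta$.
An $(\alpha-\epsilon)$-approximation algorithm would distinguish the two cases.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have studied identical parallel open shops with an arbitrary number of stages.
Confining every job to one shop worsens the classic guarantee $L$ on waiting times by at most a constant factor.
By Eq.~(\ref{eq_summary}), the optimal makespan is the larger of $L$ and $P_{\max}$, up to a constant multiple of the smaller.
With preemption, the best approximation ratio for the makespan is exactly $2$ unless $\mathrm{P}=\mathrm{NP}$.

Two questions remain open.
\begin{enumerate}
\item The best constant $c$ for which $C_i\le P_i+cL$ can always be achieved lies between $1$ and $100$.
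It equals $1$ when $m=1$ or $k=1$.
Does $c=1$ hold in general, and can some constant be achieved in deterministic polynomial time?
\item Unless $\mathrm{P}=\mathrm{NP}$, the approximation threshold of $P(O)\mid\mid C_{\max}$ lies between $3/2$ and $3$.
Can the ratio $2$, known for the multiprocessor open shop, be reached?
A polynomial-time algorithm with $c=1$ would reach it.
\end{enumerate}

\end{document}
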